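# Inequality Systems and Minimax Theorems on Countably Compact Spaces

Claude

*Autonomous unpublished manuscript*

We study when the consistency of an infinite inequality system can be tested on finite convex combinations of the inequalities. Let $f$ be a real function on a product of two countably compact spaces, upper semicontinuous in the first variable, lower semicontinuous in the second, and bounded on one side. If both spaces are regular, we compute exactly the supremum, over all closed subsystems, of the minimax gap for finitely supported probabilities. If one of the spaces is compact, we prove that there is no gap, without any separation, convexity or joint measurability assumption. Consequences for inequality systems and programming are derived.

The central convexification result of Pomerol [17, Theorem 4.2] tests a system of strict inequalities, indexed by a compact set, against all Radon probabilities on that set. It requires a weak form of convexity in the unknown. After his Remark 4.6, Pomerol proposes to convexify the set of unknowns as well, and notes that Fubini's theorem then raises a measurability problem. Mertens [13] obtained the corresponding minimax theorem for two compact spaces under supplementary hypotheses.

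Our main result, Theorem 5.1, treats two spaces that are only countably compact, with $f$ as above. The minimax equality can then fail, but for one reason only: there are countably compact subsets, closed if the spaces are regular, on which each player can defeat any finite set of choices of the other by a single choice. The margin of these defeats accounts for the whole gap. When one space is compact the equality holds. Thus both the supplementary hypotheses and the compactness of the second space are removed from Mertens' theorem.

Sections I and II fix the notation and recall the earlier results. Section III provides the multipliers, and Section IV shows how countable compactness yields a one-sided convergence in mean. The minimax theorem is proved in Section V and applied in Section VI. We do not determine whether regularity is needed to obtain closed subsets.

## I. Inequality Systems and Deadlocks

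Let $C$ and $D$ be nonempty sets and $f:C\times D\to\mathbb R$. We consider the systems

$$\exists y\in D\quad\forall x\in C\quad f(x,y)\le 0,\tag{1}$$

$$\exists y\in D\quad\forall x\in C\quad f(x,y)<0.\tag{2}$$

When $C$ and $D$ carry topologies, our basic assumption is:

**(S)** each $f(\cdot,y)$ is upper semicontinuous (u.s.c.) and each $f(x,\cdot)$ is lower semicontinuous (l.s.c.).

No separation axiom is implicit, even in the word "compact." A space is *regular* if every point has a base of closed neighborhoods. It is *countably compact* if every sequence has a cluster point or, equivalently, if every decreasing sequence of nonempty closed sets has a common point. On such a space a real u.s.c. function attains its supremum, and a continuous map into a metric space has compact range.

We write $\Delta(X)$ for the set of finitely supported probabilities on $X$, and extend $f$ linearly in each variable. For nonempty $X\subset C$ and $Y\subset D$ put

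$$\underline v(X,Y)=\sup_{p\in\Delta(X)}\inf_{y\in Y}f(p,y),\qquad \overline v(X,Y)=\inf_{q\in\Delta(Y)}\sup_{x\in X}f(x,q).$$

The arguments are omitted when $(X,Y)=(C,D)$. Always $\underline v\le\overline v$. Both numbers are finite if (S) holds and the spaces are countably compact.

**Definition 1.1.** Let $a<b$. A pair of nonempty sets $X\subset C$, $Y\subset D$ is a *deadlock* with levels $a,b$ and *width* $b-a$ if:

(D1) for every finite $G\subset Y$ there is $x\in X$ with $f(x,y)\ge b$ for all $y\in G$;

(D2) for every finite $F\subset X$ there is $y\in Y$ with $f(x,y)\le a$ for all $x\in F$.

We call it closed, or countably compact, if both $X$ and $Y$ are.

The following lemma is immediate.

**Lemma 1.2.** *A deadlock with levels $a,b$ satisfies $\underline v(X,Y)\le a<b\le\overline v(X,Y)$.*

Exchanging the variables and changing the sign of $f$ preserves (S), the gap $\overline v-\underline v$, and the deadlocks with their widths. This is what we mean by "symmetry."

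## II. Minimax Theorems

The following weakening of Ky Fan's convexity condition [2] comes from Fuchssteiner and König [6].

**(K1)** There is $\lambda\in\,]0,1[$ such that, for all $y_1,y_2\in D$ and $\varepsilon>0$, some $y_3\in D$ satisfies $f(\cdot,y_3)\le\lambda f(\cdot,y_1)+(1-\lambda)f(\cdot,y_2)+\varepsilon$.

**Theorem 2.1** (Pomerol [17, Theorem 4.2]). *Let $C$ be compact Hausdorff, let each $f(\cdot,y)$ be bounded and u.s.c., and assume* (K1). *Then* (2) *holds if and only if every Radon probability $\mu$ on $C$ satisfies $\int f(x,y)\,d\mu(x)<0$ for some $y\in D$.*

For finite $C$ and convex functions this is due to Ky Fan, Glicksberg and Hoffman [3]. Finitely supported measures do not suffice without an assumption on $D$.

**Example 2.2.** Let $C=[0,1]$, let $D$ consist of the continuous functions $y:C\to[0,1]$ with $\int_0^1y\ge\frac12$, and let $f(x,y)=y(x)$. Then $f$ is affine in $y$, and jointly continuous for the uniform norm on $D$. Nevertheless $\underline v=0$ and $\overline v=\frac12$.

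Two groups of earlier results give $\underline v=\overline v$.

The first rests on Grothendieck's double limit condition [7]; see Pták [18], Young [20] and Kindler [11]. It covers bounded separately *continuous* functions on countably compact spaces. For $\{0,1\}$-valued functions, Holzman [9], extending Hanneke, Livni and Moran [8], showed that all subgames have a value exactly when none is the game of naming the larger integer. These criteria do not cover (S). Indeed, that game, played on $\mathbb N\cup\{\infty\}$ with ties won by the maximizer, satisfies (S) on compact metric spaces.

The second is the work closest to ours. Mertens [13] (see also [14, Section I.2]) proves $\underline v=\overline v$ when (S) holds, $f$ is bounded on one side, and $C$ and $D$ are both compact. He needs a supplementary hypothesis, such as the measurability of $f$ for products of regular probabilities or a countable base for one of the spaces.

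None of these theorems is used below.

## III. Convexification

For a topological space $Z$, let $\mathfrak P(Z)$ be the set of Borel probabilities $\mu$ such that

$$\mu(E)=\sup\{\mu(K):K\subset E,\ K\text{ closed}\}$$

for every Borel set $E$. On a compact Hausdorff space these are the Radon probabilities.

Lusin's theorem holds for such measures with its usual proof: if $\theta$ is a Borel map into a separable metric space, each Borel set $E$ contains closed sets, of measure arbitrarily near $\mu(E)$, on which $\theta$ is continuous.

The next lemma is known; see Alexandroff [1], Lembcke [12] and [5, §413]. We prove it to make clear that no separation axiom is involved.

**Lemma 3.1.** *Let $Z$ be countably compact and let $m$ be a finitely additive probability on all subsets of $Z$. There is $\mu\in\mathfrak P(Z)$ with $\mu(K)\ge m(K)$ for every closed $K$. Consequently $\int u\,d\mu\ge\int u\,dm$ for every bounded u.s.c. function $u$.*

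*Proof.* The finitely additive probabilities form a compact set for setwise convergence. Compare them by their values on closed sets. By Zorn's lemma we may suppose that $m$ is maximal.

Let $O$ be open and $F=Z\setminus O$. Choose increasing closed sets $K_n\subset O$ whose measures tend to the supremum of $m$ over the closed subsets of $O$. Put

$$r(E)=\lim_n m\bigl(E\cap(O\setminus K_n)\bigr).$$

Then $r$ is finitely additive, $0\le r\le m$, and $r$ vanishes on $F$ and on every closed subset of $O$.

Let $\mathcal L$ be a finite family of closed sets containing $Z$, and let $A$ be an atom of the algebra it generates, with $r(A)>0$. The intersection of the members of $\mathcal L$ containing $A$ is closed and not $r$-null, so it meets $F$. Move the mass $r(A)$ to a point of $F$ in this intersection. Doing so for each such atom gives a measure on $F$, of mass $r(Z)$, which dominates $r$ on $\mathcal L$.

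Let $r'$ be a cluster point of these measures as $\mathcal L$ increases. The probability $m-r+r'$ dominates $m$ on all closed sets and gives $F$ the mass $m(F)+r(Z)$. By maximality $r(Z)=0$.

Thus open sets are approximable from inside by closed sets. The same follows for the algebra $\mathcal A$ generated by the closed sets, whose members are finite unions of sets $K\cap O$.

If $E_n\downarrow\emptyset$ in $\mathcal A$, choose closed $L_n\subset E_n$ with $m(E_n\setminus L_n)<\varepsilon2^{-n}$. Some $L_1\cap\dots\cap L_n$ is empty, and then $m(E_n)<\varepsilon$. Hence $m|_{\mathcal A}$ extends to a Borel probability $\mu$. The Borel sets which, together with their complements, are approximable from inside by closed sets form a $\sigma$-algebra containing $\mathcal A$. So $\mu\in\mathfrak P(Z)$. The last assertion follows by integrating over the level sets $\{u\ge t\}$. Q.E.D.

**Proposition 3.2.** *Let $C$ be countably compact and each $f(\cdot,y)$ u.s.c., the set $D$ being arbitrary. Then*

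$$\overline v=\max_{\mu\in\mathfrak P(C)}\ \inf_{y\in D}\int f(x,y)\,d\mu(x).$$

*If* (K1) *holds, then also $\overline v=\inf_{y\in D}\max_{x\in C}f(x,y)$.*

*Proof.* The integrals exist in $[-\infty,\infty[$. For any Borel probability $\mu$ and any $q\in\Delta(D)$,

$$\inf_y\int f(x,y)\,d\mu(x)\le\int f(x,q)\,d\mu(x)\le\sup_xf(x,q).\tag{3}$$

For the converse we may assume $\overline v>-\infty$. Given $c<\overline v$ and a nonempty finite $G\subset D$, there is $p\in\Delta(C)$ with $f(p,y)>c$ for all $y\in G$. Otherwise, separation from the orthant $]c,\infty[^G$ would give $q\in\Delta(G)$ with $f(\cdot,q)\le c$.

Let $m$ be a finitely additive cluster point of these $p$ as $G$ increases and $c\uparrow\overline v$. With $f_k=\max(f,-k)$ we have $\int f_k(\cdot,y)\,dm\ge\overline v$ for all $y$ and $k$. The measure $\mu$ of Lemma 3.1 satisfies the same inequalities. Letting $k\to\infty$ proves the first assertion.

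Assume (K1), and let $q\in\Delta(D)$ have support $G$ and satisfy $\sup_xf(x,q)<c$. Since $f$ is bounded above on $C\times G$, we have $\sup_xf_k(x,q)<c$ for some $k$. Consider the set of $q'\in\Delta(G)$ such that, for every $\varepsilon>0$, some $y$ satisfies $f(\cdot,y)\le f_k(\cdot,q')+\varepsilon$. It contains the vertices, is closed, and is stable under combinations with weights $\lambda,1-\lambda$. It is therefore all of $\Delta(G)$, whence $\inf_y\max_xf\le c$. The inequality $\overline v\le\inf_y\max_xf$ is trivial. Q.E.D.

*Remark 3.3.* Proposition 3.2 is a routine extension of results known for compact $C$ [16, 17, 13]; see also [10]. Local compactness cannot replace countable compactness. Take $C=\mathbb N$, let $D$ be the convex set of sequences in $[0,1]$ that are eventually equal to $1$, and let $f(n,y)=y_n$. Then $\sup_nf(n,y)=1$ for all $y$, whereas $\inf_y\int f(\cdot,y)\,d\mu=0$ for every bounded positive measure $\mu$. In particular, Theorem 4.4 of [17] needs a further hypothesis.

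## IV. Convergence in Mean

We begin with a one-sided variant of the argument behind Fremlin's subsequence theorem [4]; see also Talagrand [19] and [5, §463]. The idea of extracting an almost independent subsequence is taken from there.

**Lemma 4.1.** *Let $C$ be countably compact, $\mu\in\mathfrak P(C)$, and $k\ge2$ an integer. Let $B_n$ be Borel sets whose indicators converge weakly in $L^2(\mu)$ to a Borel function $w$. There is an infinite $I\subset\mathbb N$ with the following property. Every Borel set $E\subset\{w>1/k\}$ of positive measure contains points $x_1,\dots,x_k$ such that $B_n$ meets $\{x_1,\dots,x_k\}$ for all but finitely many $n\in I$.*

*Proof.* Put $W=\{w>1/k\}$; we may assume $\mu(W)>0$. If $A\subset W$ has positive measure, then $\lim_n\mu(A\cap B_n)>\mu(A)/k$. We can thus choose $n_1<n_2<\cdots$ so that

$$\mu(A\cap B_{n_j})\ge\mu(A)/k$$

for each cell $A$ of the partition of $W$ generated by $B_{n_1},\dots,B_{n_{j-1}}$. Let $I=\{n_1,n_2,\dots\}$.

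Define $\theta(x)=(1_{B_{n_j}}(x))_j\in\{0,1\}^{\mathbb N}$, and let $\tau$ be the image of $\mu(\cdot\mid W)$ under $\theta$. Under $\tau$, each coordinate equals $1$ with conditional probability at least $1/k$, given the preceding ones.

Given $E$, Lusin's theorem yields a closed $K\subset E$ of positive measure on which $\theta$ is continuous. Then $T=\theta(K)$ is compact and $\tau(T)>0$. By martingale convergence there is a cylinder $S$, fixing the first $l$ coordinates, such that $\tau(S)>0$ and $\tau(T\mid S)>1-1/k$.

We construct $k$ random sequences $z^1,\dots,z^k$ in $S$. Let $t_j$, $j>l$, be independent and uniform on $\mathbb R/\mathbb Z$. Let $p^i_j$ be the conditional $\tau$-probability that coordinate $j$ is $1$, given the values $z^i_1,\dots,z^i_{j-1}$. Set $z^i_j=1$ exactly when $t_j$ lies in the arc $[i/k,\ i/k+p^i_j[$.

Each $z^i$ has law $\tau(\cdot\mid S)$. Almost surely the $k$ arcs cover the circle at every step, so for each $j>l$ some $z^i_j$ equals $1$. Each $z^i$ lies outside $T$ with probability less than $1/k$. Hence, with positive probability, they all lie in $T$. For such an outcome choose $x_i\in K$ with $\theta(x_i)=z^i$. Q.E.D.

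For the rest of this section, $C$ and $D$ are countably compact, (S) holds, $0\le f\le1$, and $\mu\in\mathfrak P(C)$. Put

$$d(y,y')=\int\bigl(f(x,y)-f(x,y')\bigr)^+\,d\mu(x).$$

Let $D_\mu$ be the set $D$ with the topology generated by its open sets and the sets $\{y':d(y,y')<r\}$. Since $d$ satisfies the triangle inequality, a base of neighborhoods of $y$ in $D_\mu$ is formed by the sets $U\cap\{d(y,\cdot)<r\}$, where $r>0$ and $U$ is a neighborhood of $y$ in $D$.

**Lemma 4.2.** *The space $D_\mu$ is countably compact.*

*Proof.* Let $(y_n)$ be a sequence. For rational $c$ put $B^c_n=\{x:f(x,y_n)\le c\}$. A diagonal extraction gives an infinite set $I$ along which, for every $c$, the indicators of $B_n^c$ converge weakly to some $w_c\ge0$. A second one lets us assume that $I$ has the property of Lemma 4.1 for all $c$ and $k$.

Let $y$ be a cluster point of $(y_n)_{n\in I}$ in $D$. Suppose that $\{f(\cdot,y)>c\}\cap\{w_c>1/k\}$ has positive measure. It then contains $x_1,\dots,x_k$ such that $\min_if(x_i,y_n)\le c$ for all large $n\in I$. This is impossible, because $\{y':\min_if(x_i,y')>c\}$ is a neighborhood of $y$.

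Thus $w_c=0$ almost everywhere on $\{f(\cdot,y)>c\}$, that is,

$$\lim_{n\in I}\mu\{x:f(x,y_n)\le c<f(x,y)\}=0.$$

Taking $c=0,1/j,\dots,1$ gives $\limsup_{n\in I}d(y,y_n)\le1/j$ for every $j$. So $d(y,y_n)\to0$ along $I$, and $y$ is a cluster point in $D_\mu$. Q.E.D.

The next proof uses interlaced sequences in the manner of Grothendieck [7] and Namioka [15].

**Lemma 4.3.** *If $D$ is regular, then $D_\mu$ and $D$ have the same topology.*

*Proof.* Otherwise there are $\bar y\in D$ and $r>0$ such that every neighborhood $U$ of $\bar y$ contains a point $y_U$ with $d(\bar y,y_U)\ge4r$. The set

$$E_U=\{x:f(x,\bar y)-f(x,y_U)>2r\}$$

has measure at least $2r$. Let $w$ be a weak cluster point in $L^2(\mu)$ of the net $(1_{E_U})$. Since $\int w\,d\mu\ge2r$, there are a number $b$ and a closed set $K_0\subset\{w>0\}$ of positive measure on which $b<f(\cdot,\bar y)\le b+r$.

Put $a=b-r$, so that $f(\cdot,y_U)<a$ on $K_0\cap E_U$. If $K\subset K_0$ has positive measure, then $\int_Kw\,d\mu>0$. Therefore every neighborhood of $\bar y$ contains a point $y$ with

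$$\mu\bigl(K\cap\{f(\cdot,y)<a\}\bigr)>0.\tag{4}$$

Start with $K_0$ and $U_0=D$. At step $n\ge1$ choose:

- a point $x_n\in K_{n-1}$;
- a closed neighborhood $U_n\subset U_{n-1}$ of $\bar y$ on which $f(x_n,\cdot)>b$;
- by (4), a point $y_n\in U_n$ and a closed $K_n\subset K_{n-1}$ of positive measure on which $f(\cdot,y_n)<a$.

Let $x$ and $y$ be cluster points of $(x_n)$ and $(y_n)$. Then $x\in\bigcap K_n$ and $y\in\bigcap U_n$. From $f(x,y_n)<a$ for all $n$ we get $f(x,y)\le a$. From $f(x_n,y)>b$ for all $n$ we get $f(x,y)\ge b$. This contradicts $a<b$. Q.E.D.

## V. The Minimax Gap

**Theorem 5.1.** *Let $C$ and $D$ be countably compact. Assume that $f$ satisfies* (S) *and is bounded above or bounded below on $C\times D$.*

(i) *If $0<\delta<\overline v-\underline v$, there is a countably compact deadlock of width greater than $\delta$.*

(ii) *If moreover $C$ and $D$ are regular, this deadlock can be chosen closed.*

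(iii) *If $C$ or $D$ is compact, then, with no separation assumption,*

$$\sup_{p\in\Delta(C)}\min_{y\in D}f(p,y)=\inf_{q\in\Delta(D)}\max_{x\in C}f(x,q).$$

*Proof.* Assume $0<\delta<\overline v-\underline v$. We construct the deadlock, and then reach a contradiction if one of the spaces is compact.

*Step 1: reduction to bounded $f$.* By symmetry and translation we may suppose $f\le0$. The closed sets

$$C_k=\{x:f(x,y)\ge-k\text{ for all }y\in D\}$$

increase to $C$, because each $f(x,\cdot)$ is bounded below. Let $\mu$ attain the maximum in Proposition 3.2. As $f\le0$, we have $\int_{C_k}f(\cdot,y)\,d\mu\ge\overline v$ for all $y$. By (3), for large $k$,

$$\overline v(C_k,D)\ge\overline v/\mu(C_k),$$

and the right side tends to $\overline v$. Also $\underline v(C_k,D)\le\underline v$. So the gap on some $C_k\times D$ exceeds $\delta$.

The closed subspace $C_k$ inherits all the topological hypotheses, and $f$ is bounded on $C_k\times D$. After an affine change of $f$ and the corresponding change of $\delta$, we may therefore assume $0\le f\le1$.

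*Step 2: finer topologies.* Proposition 3.2 and its symmetric form give $\mu_0\in\mathfrak P(C)$ and $\nu_0\in\mathfrak P(D)$ with

$$\int f(\cdot,y)\,d\mu_0\ge\overline v\quad(y\in D),\qquad\int f(x,\cdot)\,d\nu_0\le\underline v\quad(x\in C).\tag{5}$$

Let $D'=D_{\mu_0}$. Let $C'$ be the analogous refinement of $C$, built from $\nu_0$ and $1-f$. Both are countably compact by Lemma 4.2, and (S) holds for them.

Extend $\mu_0$ to a finitely additive probability on all subsets of $C$, and apply Lemma 3.1 in $C'$. We obtain $\mu\in\mathfrak P(C')$ which dominates $\mu_0$ on the closed subsets of $C$. By the inner regularity of $\mu_0$, it dominates $\mu_0$ on all Borel subsets of $C$. Passing to complements shows that $\mu$ extends $\mu_0$. In the same way $\nu_0$ extends to $\nu\in\mathfrak P(D')$. These extensions change neither (5) nor $d$.

*Step 3: compact sets of sections.* Fix $\varepsilon>0$ with $2\varepsilon<\overline v-\underline v-\delta$. The function $\varphi(y)=\int f(\cdot,y)\,d\mu$ is l.s.c. on $D'$, since $\varphi(y')\ge\varphi(y)-d(y,y')$. By Lusin's theorem its restriction to some closed set $M\subset D'$ with $\nu(M)>1-\varepsilon$ is continuous. Now

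$$\|f(\cdot,y)-f(\cdot,y')\|_{L^1(\mu)}=2d(y,y')+\varphi(y')-\varphi(y).$$

Hence the map

$$\rho:M\to L^1(\mu),\qquad\rho(y)=f(\cdot,y),$$

is continuous, and its range is compact. Symmetrically, there is a closed $N\subset C'$ with $\mu(N)>1-\varepsilon$ such that

$$\pi:N\to L^1(\nu),\qquad\pi(x)=f(x,\cdot),$$

is continuous with compact range.

*Step 4: two measurable versions of $f$.* Since $\rho(M)$ is compact, there are maps $s_n:M\to M$, each constant on the cells of a finite Borel partition, such that $\|\rho(s_n(y))-\rho(y)\|\le2^{-n}$ for all $y\in M$. The function

$$h(x,y)=\limsup_nf(x,s_n(y))$$

is measurable for the product $\sigma$-algebra on $N\times M$. The errors being summable, for every $y\in M$ we have $h(\cdot,y)=f(\cdot,y)$ $\mu$-almost everywhere on $N$. Symmetrically, there is a product measurable $g:N\times M\to[0,1]$ such that, for every $x\in N$, $g(x,\cdot)=f(x,\cdot)$ $\nu$-almost everywhere on $M$.

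Apply Fubini's theorem to $h$ and to $g$ separately. By (5),

$$\int_{N\times M}h\,d(\mu\otimes\nu)\ge\nu(M)(\overline v-\varepsilon)\ge\overline v-2\varepsilon,\qquad\int_{N\times M}g\,d(\mu\otimes\nu)\le\underline v.$$

So $h-g>\delta$ on a set of positive measure. There are thus rationals $a,b$ with $b-a>\delta$ such that

$$\Gamma=\{(x,y)\in N\times M:h(x,y)\ge b,\ g(x,y)\le a\}$$

has positive measure.

*Step 5: the deadlock.* Write $\Gamma^y\subset N$ and $\Gamma_x\subset M$ for the sections of $\Gamma$. For $V$ in a countable base of $\pi(N)$, the set

$$\{(x,y)\in\Gamma:\pi(x)\in V,\ \mu(\Gamma^y\cap\pi^{-1}(V))=0\}$$

is measurable, and null by Fubini's theorem. The same holds with the variables exchanged. We can therefore choose $(x_0,y_0)\in\Gamma$ such that

$$\mu(\Gamma^{y_0}\cap\pi^{-1}(V))>0,\qquad\nu(\Gamma_{x_0}\cap\rho^{-1}(V'))>0\tag{6}$$

for all open neighborhoods $V$ of $\pi(x_0)$ and $V'$ of $\rho(y_0)$. Put

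$$X=\{x\in N:\pi(x)=\pi(x_0)\},\qquad Y=\{y\in M:\rho(y)=\rho(y_0)\}.$$

We claim that

$$\text{every closed }K\subset C'\text{ with }\mu(\Gamma^{y_0}\setminus K)=0\text{ meets }X.\tag{7}$$

Indeed, the sets $\{x\in K\cap N:\|\pi(x)-\pi(x_0)\|\le1/n\}$ are closed in $C'$, decreasing, and nonempty by (6). Their intersection is $K\cap X$.

For $y\in Y$ let $K_y=\{x\in C:f(x,y)\ge b\}$. Almost everywhere on $\Gamma^{y_0}$ we have

$$f(\cdot,y)=f(\cdot,y_0)=h(\cdot,y_0)\ge b.$$

Thus $\mu(\Gamma^{y_0}\setminus K_y)=0$. By (7), every finite intersection of the $K_y$ meets $X$. This is (D1), and (D2) follows symmetrically.

The sets $X$ and $Y$ are closed in $C'$ and $D'$. They are therefore countably compact, also for the original topologies, which proves (i). If $C$ and $D$ are regular, then $C'=C$ and $D'=D$ by Lemma 4.3, which proves (ii).

*Step 6: the compact case.* By symmetry suppose that $C$ is compact. The set $K=\bigcap_{y\in Y}K_y$ is closed in $C$. A closed subset $L$ of $C$ disjoint from $K$ is covered by finitely many sets $C\setminus K_y$, so $\mu(\Gamma^{y_0}\cap L)=0$. Since $\mu$ extends $\mu_0\in\mathfrak P(C)$, such sets $L$ exhaust $C\setminus K$ in measure. Hence $\mu(\Gamma^{y_0}\setminus K)=0$.

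By (7) there is $x\in X$ with $f(x,y)\ge b$ for all $y\in Y$. This contradicts (D2) for $F=\{x\}$ and proves (iii). Q.E.D.

**Corollary 5.2.** *Under the hypotheses of Theorem 5.1, let $C$ and $D$ be regular. Then*

$$\sup_{X,Y}\bigl(\overline v(X,Y)-\underline v(X,Y)\bigr)=\sup\{b-a:\text{there is a closed deadlock with levels }a,b\},$$

*where $X$ and $Y$ run over the nonempty closed subsets, and $\sup\emptyset=0$. In particular, the minimax equality holds for all such $X,Y$ if and only if there is no closed deadlock. Without regularity, the same holds with "countably compact" in place of "closed."*

*Proof.* Lemma 1.2 gives one inequality. Theorem 5.1, applied to $X\times Y$, gives the other. Q.E.D.

**Corollary 5.3.** *Under the hypotheses of Theorem 5.1, let $0<\delta<\overline v-\underline v$. There are $a,b$ with $b-a>\delta$, and families $(x_\alpha)$, $(y_\alpha)$ indexed by the countable ordinals, such that*

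$$f(x_\alpha,y_\beta)\ge b\quad(\beta\le\alpha),\qquad f(x_\alpha,y_\beta)\le a\quad(\alpha<\beta).$$

*Proof.* In a countably compact deadlock, (S) extends (D1) and (D2) to countable sets. At stage $\beta$ of a transfinite induction, choose $y_\beta$ by (D2) and then $x_\beta$ by (D1). Q.E.D.

*Remark 5.4.* The obstruction in Holzman's theorem [9] is the game of the larger integer. In our setting that game may be present without causing a gap; a gap requires the game of the larger countable ordinal.

Example 2.2 shows that the countable compactness of $D$ cannot be omitted from Theorem 5.1. The next two examples concern the compactness in (iii) and the boundedness assumption.

**Example 5.5.** Let $C=D=[0,\omega_1[$ with the order topology. Put $f(x,y)=1$ if $y\le x$, and $f(x,y)=0$ otherwise. Then (S) holds and $(C,D)$ is a closed deadlock, so $\underline v=0$ and $\overline v=1$. Thus (iii) fails for two countably compact spaces.

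The same function on the compact spaces $[0,\omega_1]$ has a countably compact deadlock but no closed one. So the two forms of Corollary 5.2 can give different numbers.

**Example 5.6.** Let $C=D=\{1,2,\dots,\infty\}$ with its compact metric topology. Put $e(n,n)=-4^n$ and $e(n+1,n)=2\cdot4^n$ for finite $n$, and $e=0$ elsewhere. The function

$$f(x,y)=e(x,y)+2\cdot1_{\{x=1\}}$$

is separately continuous. For all $x$ and $y$,

$$\sum_{n\ge1}2^{-n}f(n,y)=1,\qquad\sum_{n\ge1}2^{-n}f(x,n)=0.$$

By (3) and its symmetric form, $\underline v\le0<1\le\overline v$. Hence (iii) can fail when $f$ is unbounded on both sides.

## VI. Application to Inequality Systems and Programming

We say that **(H)** holds if the hypotheses of Theorem 5.1 are satisfied and, in addition, either one of the spaces is compact, or both are regular and there is no closed deadlock. By that theorem, (H) implies $\underline v=\overline v$.

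**Theorem 6.1.** *Let $C$ be countably compact and each $f(\cdot,y)$ u.s.c. The following assertions are equivalent:*

(i) *there is $q\in\Delta(D)$ with $f(x,q)<0$ for all $x\in C$;*

(ii) *for every $\mu\in\mathfrak P(C)$ there is $y\in D$ with $\int f(x,y)\,d\mu(x)<0$.*

*Under* (K1) *they are equivalent to* (2). *Under* (H), *with or without* (K1), *they are equivalent to:*

(iii) *there is $\alpha<0$ such that for every $p\in\Delta(C)$ some $y\in D$ satisfies $f(p,y)\le\alpha$.*

*Proof.* Since $f(\cdot,q)$ attains its supremum, (i) means $\overline v<0$. By Proposition 3.2 so does (ii), and so does (2) under (K1). Assertion (iii) means $\underline v<0$. Q.E.D.

**Theorem 6.2.** *Under* (H) *the following assertions are equivalent:*

(i) *for every $p\in\Delta(C)$ there is $y\in D$ with $f(p,y)\le0$;*

(ii) *for every $\varepsilon>0$ there is $q\in\Delta(D)$ with $f(x,q)\le\varepsilon$ for all $x\in C$.*

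*If* (K1) *also holds, they are equivalent to* (1).

*Proof.* The two assertions mean $\underline v\le0$ and $\overline v\le0$, respectively. Under (K1), $\overline v$ is the infimum of the l.s.c. function $\max_xf(x,\cdot)$, and this infimum is attained on $D$. Q.E.D.

*Remark 6.3.* Theorem 6.1 contains Theorem 2.1. Its new part is (iii), in which finite combinations replace the Radon measures and no convexity is assumed. Theorem 6.2 extends the finite test of [17, Corollary 4.5] to countably compact sets $D$, under (H).

The condition on deadlocks is necessary if these tests are to be valid for all closed subsystems and all constant right-hand sides. Indeed, on a deadlock with levels $a,b$, both tests fail for $f-\frac12(a+b)$.

Finally, let $f_0:D\to\mathbb R$ and consider the program

$$\text{(Q)}\qquad\text{minimize }f_0(y)\quad\text{subject to }y\in D\text{ and }f(x,y)\le0\text{ for all }x\in C.$$

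**Proposition 6.4.** *Let $C$ be compact and $D$ countably compact. Assume that $f$ satisfies* (S) *and is bounded below, that $f_0$ is l.s.c., and that* (K1) *holds for the family formed by $f_0$ and the $f(x,\cdot)$. If* (Q) *is feasible, its value $\gamma$ satisfies*

$$\gamma=\sup\ \min_{y\in D}\Bigl(f_0(y)+\sum_{i=1}^n\lambda_if(x_i,y)\Bigr),$$

*the supremum being taken over all finite families $x_i\in C$, $\lambda_i\ge0$.*

*Proof.* The value $\gamma$ is finite, and the right side is clearly at most $\gamma$. Let $t<\gamma$. Adjoin to $C$ an isolated point $x_*$ and put $f(x_*,\cdot)=f_0-t$. The enlarged system satisfies (H) and (K1), and (1) fails for it. By Theorem 6.2 some finitely supported probability $p$ satisfies $f(p,y)>0$ for all $y$.

Evaluation at a feasible point shows that $p(x_*)>0$. Dividing by $p(x_*)$ gives multipliers for which the minimum is at least $t$. Q.E.D.

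*Remark 6.5.* Proposition 6.10 of [17] gives an optimal Radon multiplier for convex programs under a Slater condition. Proposition 6.4 uses finitely supported multipliers and no Slater condition. In exchange it requires $D$ to be countably compact, and it does not assert that the supremum is attained.
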